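# Lagrange Stabilization of Pendulum-like Systems: A Completion of Squares Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the output feedback Lagrange stabilization theorem of Ouyang, Petersen and Ugrinovskii. The theorem concerns plants with full-rank feedthrough matrices, an unobservable mode at the origin, and sector-bounded periodic nonlinearities whose periods are commensurate along that mode. Its controller is built from two Riccati solutions which satisfy a coupling condition. One is positive definite, and the other is nonsingular with exactly one negative eigenvalue. A single completion of squares shows that an explicit indefinite quadratic form is a storage function for the closed loop. Each trajectory is then trapped between two invariant cones. No frequency-domain result, duality argument or auxiliary Riccati equation is used. The proof also shows that the Riccati solutions need not be stabilizing, relaxes the coupling condition, and bounds the trajectories explicitly.

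**Index Terms.** Pendulum-like systems, Lagrange stability, Riccati equations, indefinite storage functions.

## I. Introduction

Pendulum-like systems are feedback systems whose vector field is unchanged by a translation of the state. Phase-locked loops, synchronous machines and coupled oscillators are standard examples [1]. Every equilibrium of such a system has infinitely many translates, so none can attract all trajectories. A natural design goal is instead Lagrange stability, which asks that every trajectory be bounded.

The classical tool for proving this property is the method of invariant cones, due to Leonov and Noldus [1], [2] and extended to several periodic variables in [3]. Ouyang, Petersen and Ugrinovskii studied controller synthesis with multiple nonlinearities, first for state feedback [4] and then for output feedback [5]. The main result of the latter paper, [5, Theorem 4.1], constructs a Lagrange stabilizing controller from two Riccati solutions $X$ and $Y$, where $Y$ has one negative eigenvalue.

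The proof in [5] goes from the state space to the frequency domain and back. The plant is transposed, and a third Riccati equation, obtained as in [6], is used to solve a closed-loop Riccati equation. A pseudo strict bounded real lemma, which rests on an inertia theorem for non-minimal Lyapunov equations, then gives a pole count and a strict frequency inequality. Next, a perturbation argument, the Kalman–Yakubovich–Popov lemma and a second inertia theorem produce a quadratic form. Finally, the cone argument of [1] is applied to this form.

The present paper replaces everything before the cone argument by one identity. With $x$ the plant state and $x_c$ the controller state, the form

$$V=(x+x_c)^TY^{-1}(x+x_c)+x_c^T(X^{-1}-Y)^{-1}x_c$$

is differentiated along the closed loop, and the two given Riccati equations complete the square. The signature of $V$ can be read from its definition. The cone argument is also given in full, so the proof relies only on elementary linear algebra and on existence and uniqueness for differential equations.

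The ingredients have precedents. When $Y>0$, this controller, storage functions of this kind and completion of squares belong to standard $H_\infty$ theory [6]–[9]. The block-diagonal matrix of $V$ is the inverse of the one which [5] uses for the transposed plant. The coordinates used to differentiate $V$ are a version of the congruence in [10]. Dissipativity with indefinite storage is developed in [11], [12], and output feedback design by matrix inequalities with inertia constraints is treated in [13]. The contribution here is the short direct route from the hypotheses of [5, Theorem 4.1] to its conclusion, for the same controller.

Section II states the problem and the cone criterion. Section III presents the identity, and Section IV the stabilization theorem. Section V contains an example and Section VI concludes. The proofs are collected in the Appendix.

*Notation:* $\mathcal Z$, $\mathcal Q$ and $\mathcal R$ are the integers, rationals and reals, and $|\cdot|$ is the Euclidean norm. The spectral radius is written $\rho(\cdot)$. For a vector $d$, let $\Pi(d)=\{kd:k\in\mathcal Z\}$. For $\nu\in\mathcal Q^m$, $\mathrm{LCMD}(\nu)$ is the least common denominator of its entries. Following [5], a real symmetric matrix is *pseudo-positive definite* if it is nonsingular and has exactly one negative eigenvalue, counted with multiplicity. The same term is applied to its quadratic form.

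## II. Problem Formulation of Lagrange Stabilization

### A. Pendulum-like Systems

Consider a linear system

$$\dot x=Ax+Bw,\qquad z=Cx, \tag{1}$$

with $x\in\mathcal R^n$ and $w,z\in\mathcal R^m$, in feedback with the nonlinearities

$$w_i=\phi_i(t,z_i),\qquad i=1,\dots,m. \tag{2}$$

Each $\phi_i$ is continuous and is locally Lipschitz in $z_i$. Throughout, there are constants $\Delta_i,\mu_i>0$ such that, for all $t$ and $z_i$,

$$\phi_i(t,z_i+\Delta_i)=\phi_i(t,z_i),\qquad |\phi_i(t,z_i)|\le\mu_i|z_i|. \tag{3}$$

The vector field is locally Lipschitz and grows at most linearly. Hence the solution $x(t,t_0,x_0)$ is unique and exists for all $t\ge t_0$. Given weights $\tau_1,\dots,\tau_m>0$, write

$$\Delta=\mathrm{diag}[\Delta_i],\qquad M=\mathrm{diag}[\tau_i],\qquad N=\mathrm{diag}[\mu_i^2/\tau_i].$$

**Definition 2.1** ([1]). The system (1)–(3) is *pendulum-like with respect to* $\Pi(d)$ if $x(t,t_0,x_0+kd)=x(t,t_0,x_0)+kd$ for all $x_0$, $t\ge t_0$ and $k\in\mathcal Z$.

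**Definition 2.2** ([1]). The system (1)–(3) is *Lagrange stable* if each solution is bounded on $[t_0,\infty)$.

### B. The Lagrange Stabilization Problem

The plant consists of the nonlinearities (2), (3) and the linear part

$$\dot x=Ax+B_2u+B_1w,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w, \tag{4}$$

with control $u\in\mathcal R^q$ and measurement $y\in\mathcal R^p$.

**Problem 1** (Output Feedback Lagrange Stabilization). Find a controller

$$\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c \tag{5}$$

for which the closed loop is both pendulum-like and Lagrange stable.

The closed loop has the form (1), with state $\xi=[x_c^T\ \ x^T]^T$ and matrices

$$\bar A=\begin{bmatrix}A_c&B_cC_2\\ B_2C_c&A\end{bmatrix},\qquad \bar B=\begin{bmatrix}B_cD_{21}\\ B_1\end{bmatrix},\qquad \bar C=\begin{bmatrix}D_{12}C_c&C_1\end{bmatrix}. \tag{6}$$

Trajectories will be measured in the following norm. Let $V(x)=x^TPx$ be pseudo-positive definite and let $V(d)<0$. Each $x$ splits uniquely as $x=\alpha d+\eta$ with $d^TP\eta=0$, and then $V(x)=\alpha^2V(d)+V(\eta)$. Since $V$ has only one negative square and is nonsingular, it is positive definite on the hyperplane $d^TP\eta=0$. Thus

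$$\|x\|_d=|\alpha|+\beta,\qquad \beta=\sqrt{V(\eta)/|V(d)|}, \tag{7}$$

defines a norm.

**Lemma 2.1** (Lagrange Stability Criterion). *Consider the system (1)–(3), and let $d$ satisfy $Ad=0$ and $\Delta^{-1}Cd\in\mathcal Z^m\setminus\{0\}$. Suppose there are constants $\lambda,\tau_1,\dots,\tau_m>0$ and a pseudo-positive definite form $V(x)=x^TPx$ such that*

$$\dot V+2\lambda V\le w^TN^{-1}w-z^TMz\qquad\text{for all }x\in\mathcal R^n,\ w\in\mathcal R^m, \tag{8}$$

*where $\dot V=2x^TP(Ax+Bw)$ and $z=Cx$. Then $V(d)<0$, the system is pendulum-like with respect to $\Pi(d)$, and every solution satisfies*

$$\|x(t)\|_d<\|x(t_0)\|_d+1,\qquad t\ge t_0.$$

*In particular, the system is Lagrange stable.*

This lemma is a state-space form of the cone argument in [1, Theorem 2.6.1]. Inequality (8) need not be strict.

## III. A Dissipation Identity for the Closed-loop System

The feedthrough matrices in (4) are required to have full rank.

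**Assumption 3.1.** $D_{12}^TD_{12}>0$.

**Assumption 3.2.** $D_{21}D_{21}^T>0$.

Fix $\lambda,\tau_1,\dots,\tau_m>0$, and put $A_\lambda=A+\lambda I$, $E_1=D_{12}^TMD_{12}$ and $E_2=D_{21}ND_{21}^T$. For symmetric matrices $X$ and $Y$, define

$$F=-E_1^{-1}(B_2^TX+D_{12}^TMC_1),\qquad L=-(YC_2^T+B_1ND_{21}^T)E_2^{-1}. \tag{9}$$

The two Riccati equations are

$$A_\lambda^TX+XA_\lambda+XB_1NB_1^TX+C_1^TMC_1=F^TE_1F, \tag{10}$$

$$A_\lambda Y+YA_\lambda^T+YC_1^TMC_1Y+B_1NB_1^T=LE_2L^T, \tag{11}$$

and the controller matrices are

$$\begin{aligned}A_c&=A+B_cC_2-B_2C_c+YC_1^TM(C_1-D_{12}C_c),\\ B_c&=L,\qquad C_c=-F(I-YX)^{-1}.\end{aligned} \tag{12}$$

**Remark 3.1.** In the notation of [5], $M=M_\tau$ and $N=M_\mu M_\tau^{-1}M_\mu$. Multiplying out the right sides of (10) and (11) gives equations (18) and (19) of [5], and (12) is its controller (20). The arXiv text of (19) has a stray factor $B_1^T$ inside the bracket of its constant term. This is a misprint, as the dimensions and the unweighted equation (14) of [5] show.

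**Lemma 3.1** (Dissipation Identity). *Let Assumptions 3.1 and 3.2 hold. Let $X$ and $Y$ be symmetric solutions of (10) and (11) such that $X$, $Y$ and $I-YX$ are nonsingular, and define*

$$V(\xi)=(x+x_c)^TY^{-1}(x+x_c)+x_c^T(X^{-1}-Y)^{-1}x_c. \tag{13}$$

*Then there is a linear function $w_*$ of $\xi$ such that the linear system (4), (5), (12) satisfies, for all $\xi$ and $w$,*

$$\dot V+2\lambda V=w^TN^{-1}w-z^TMz-(w-w_*)^TN^{-1}(w-w_*). \tag{14}$$

The signs of the eigenvalues of $X$ and $Y$ play no part in this identity. This is why an indefinite $Y$ calls for no separate theory.

## IV. Output Feedback Lagrange Stabilization of Unobservable Systems

Two further assumptions provide the period of the closed loop.

**Assumption 4.1.** A vector $h\ne0$ satisfies $Ah=0$ and $C_2h=0$.

**Assumption 4.2.** For some $\tau_0>0$, the vector $\nu=\tau_0\Delta^{-1}C_1h$ belongs to $\mathcal Q^m\setminus\{0\}$.

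Let $\bar d=[0_{1\times n}\ \ h^T]^T$ and $\bar p=\mathrm{LCMD}(\nu)$.

**Theorem 4.1.** *Let the plant (2)–(4) satisfy Assumptions 3.1, 3.2, 4.1 and 4.2. Suppose that, for some $\lambda,\tau_1,\dots,\tau_m>0$:*

*I. Equation (10) has a positive definite solution $X$.*

*II. Equation (11) has a pseudo-positive definite solution $Y$.*

*III. The eigenvalues of $XY$, which are real, are all less than one. This holds in particular if $\rho(XY)<1$.*

*Then the controller (5), (12) is well defined, and the closed loop is pendulum-like with respect to $\Pi(\tau_0\bar p\bar d)$ and Lagrange stable. Moreover, in the norm (7) determined by the form (13) and $d=\tau_0\bar p\bar d$, every solution satisfies*

$$\|\xi(t)\|_d<\|\xi(t_0)\|_d+1,\qquad t\ge t_0.$$

**Remark 4.1.** This statement contains [5, Theorem 4.1]. There, $h$ is the last column of the matrix $T$ in the Kalman decomposition [5, (17)]. The last columns of $T^{-1}AT$ and $C_2T$ vanish, so $Ah=0$ and $C_2h=0$, and $\nu$, $\bar p$ and $\bar d$ agree with those above. The theorem in [5] also requires that $X$ and $Y$ be stabilizing, that the eigenvalues of $XY$ exceed $-1$, and that every entry of $\nu$ be nonzero. None of these is needed.

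## V. Illustrative Example

The following example can be checked by hand. Consider

$$\dot x_1=x_2,\qquad \dot x_2=7u-w,\qquad z=x_1+u,\qquad y=x_2+w,\qquad w=\sin z.$$

For $u=0$ this is an undamped pendulum, whose rotating solutions are unbounded. Take $h=[1\ \ 0]^T$, $\tau_0=\Delta_1=2\pi$ and $\lambda=\tau_1=\mu_1=1$, so that $\nu=\bar p=1$. Equations (9)–(11) hold with

$$X=\frac1{12}\begin{bmatrix}9&1\\1&1\end{bmatrix},\quad Y=\frac32\begin{bmatrix}-1&1\\1&3\end{bmatrix},\quad F=-\frac1{12}\begin{bmatrix}19&7\end{bmatrix},\quad L=-\frac12\begin{bmatrix}3\\7\end{bmatrix}.$$

Here $X>0$, $\det Y<0$, and $XY$ has eigenvalues $-1$ and $1/2$. By Theorem 4.1, the controller

$$A_c=\frac1{12}\begin{bmatrix}12&15\\-152&-161\end{bmatrix},\qquad B_c=-\frac12\begin{bmatrix}3\\7\end{bmatrix},\qquad C_c=\frac16\begin{bmatrix}10&7\end{bmatrix}$$

makes every trajectory bounded and preserves the period $2\pi$ in $x_1$. Since $\rho(XY)=1$, this pair $X,Y$ does not meet the coupling condition of [5].

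## VI. Conclusions and Future Research

The main theorem of [5] follows from one completion of squares and the invariance of two cones. The frequency-domain results of [5] are not needed for it and have not been reproved here. Since Lemma 3.1 allows any signature, it may be possible to combine it with criteria such as those of [3] to treat plants with several independent periods.

## Appendix

### A. Proof of Lemma 2.1

Since $Ad=0$ and $(Cd)_i$ is an integer multiple of $\Delta_i$, the vector field is unchanged by $x\mapsto x+d$. Thus $x(t)+kd$ is a solution whenever $x(t)$ is a solution and $k\in\mathcal Z$. By uniqueness, the system is pendulum-like with respect to $\Pi(d)$.

Taking $x=d$ and $w=0$ in (8) gives

$$2\lambda V(d)\le-(Cd)^TM(Cd)<0,$$

so the norm (7) is defined.

Along any solution, the right side of (8) equals $\sum_i\tau_i(\mu_i^{-2}w_i^2-z_i^2)$, which is nonpositive by (3). Hence $\exp(2\lambda t)V(x(t))$ is nonincreasing. A solution which starts in the cone $\{V<0\}$ therefore stays there.

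Now fix a solution $x(t)$, with coordinates $\alpha(t)$ and $\beta(t)$ as in (7). Let $k$ be the least integer greater than $|\alpha(t_0)|+\beta(t_0)$. We have

$$V(x\pm kd)=|V(d)|\,\big(\beta^2-(\alpha\pm k)^2\big),$$

so both solutions $x(t)\pm kd$ start in the cone. Consequently, for both signs,

$$0\le\beta(t)<|\alpha(t)\pm k|,\qquad t\ge t_0.$$

The continuous function $\alpha(t)$ thus never equals $\pm k$, and so it remains in $(-k,k)$. The two inequalities then give $\beta(t)<k-|\alpha(t)|$. That is, $\|x(t)\|_d<k\le\|x(t_0)\|_d+1$. $\square$

### B. Proof of Lemma 3.1

Replace $z,C_1,D_{12}$ by $M^{1/2}z,\ M^{1/2}C_1,\ M^{1/2}D_{12}$, and replace $w,B_1,D_{21}$ by $N^{-1/2}w,\ B_1N^{1/2},\ D_{21}N^{1/2}$. This preserves (4) and absorbs the weights in (9)–(14). We may therefore assume $M=N=I$.

Put

$$A_F=A_\lambda+B_2F,\quad C_F=C_1+D_{12}F,\quad A_L=A_\lambda+LC_2,\quad B_L=B_1+LD_{21}.$$

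By (9), $(XB_2+C_1^TD_{12})F=-F^TE_1F$ and $L(C_2Y+D_{21}B_1^T)=-LE_2L^T$. Hence (10) can be written as (15), and (11) as either (16) or (17):

$$XA_F+A_F^TX=-C_F^TC_F-XB_1B_1^TX, \tag{15}$$

$$A_LY+YA_L^T=-YC_1^TC_1Y-B_LB_L^T, \tag{16}$$

$$A_LY+YC_1^TC_1Y=-YA_\lambda^T-B_LB_1^T. \tag{17}$$

As $I-YX$ and $Y$ are nonsingular, we can define linear coordinates $a,b\in\mathcal R^n$ by

$$x_c=(YX-I)a,\qquad x=a+Yb.$$

With $e=x+x_c$, it follows that

$$u=Fa,\qquad z=C_Fa+C_1Yb,\qquad Y^{-1}e=b+Xa,\qquad (X^{-1}-Y)^{-1}x_c=-Xa.$$

Differentiating (13) therefore gives

$$\begin{aligned}\tfrac12\dot V+\lambda V&=(b+Xa)^T(\dot e+\lambda e)-(Xa)^T(\dot x_c+\lambda x_c)\\&=a^TX(\dot x+\lambda x)+b^T(\dot e+\lambda e).\end{aligned} \tag{18}$$

The plant equation reads

$$\dot x+\lambda x=A_Fa+A_\lambda Yb+B_1w.$$

When the plant and controller equations are added, the terms $\pm B_2u$ cancel. Using (17) in the last step, we obtain

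$$\begin{aligned}\dot e+\lambda e&=A_Le+YC_1^T(C_1x_c-D_{12}u)+B_Lw\\&=A_LYb+(A_LY+YC_1^TC_1Y)Xa-YC_1^TC_Fa+B_Lw\\&=A_LYb-(YA_\lambda^T+B_LB_1^T)Xa-YC_1^TC_Fa+B_Lw.\end{aligned}$$

Substitute these two expressions into (18). The terms $a^TXA_\lambda Yb$ and $-b^TYA_\lambda^TXa$ cancel. With $w_*=B_1^TXa+B_L^Tb$, what remains is

$$\begin{aligned}\dot V+2\lambda V={}&2a^TXA_Fa+2b^TA_LYb\\&-2(C_1Yb)^TC_Fa-2(B_L^Tb)^TB_1^TXa+2w_*^Tw.\end{aligned}$$

By (15) and (16), the first two terms add up to

$$-|C_Fa|^2-|B_1^TXa|^2-|C_1Yb|^2-|B_L^Tb|^2.$$

Collecting the squares gives

$$\dot V+2\lambda V=-|z|^2-|w_*|^2+2w_*^Tw=|w|^2-|z|^2-|w-w_*|^2,$$

which is (14). $\square$

### C. Proof of Theorem 4.1

The matrix $XY$ is similar to the symmetric matrix $X^{1/2}YX^{1/2}$. Its eigenvalues are therefore real, and Condition III gives $X^{1/2}YX^{1/2}<I$, that is, $X^{-1}-Y>0$. In particular, $I-YX=(X^{-1}-Y)X$ is nonsingular. Thus the controller is well defined, and Lemma 3.1 shows that the form (13) satisfies (8) for the closed loop (6).

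In the coordinates $(x+x_c,\,x_c)$, this form has the matrix $\mathrm{diag}[Y^{-1},(X^{-1}-Y)^{-1}]$. The first block is pseudo-positive definite and the second is positive definite. Hence $V$ is pseudo-positive definite.

Finally, let $d=\tau_0\bar p\bar d$. Assumption 4.1 and (6) give $\bar Ad=0$, and Assumption 4.2 gives $\Delta^{-1}\bar Cd=\bar p\nu\in\mathcal Z^m\setminus\{0\}$. Lemma 2.1, applied to the closed loop, now yields all the remaining assertions. $\square$

## References

[1] G. A. Leonov, D. V. Ponomarenko and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis: Theory and Applications*. World Scientific, 1996.

[2] E. J. Noldus, "New direct Lyapunov-type method for studying synchronization problems," *Automatica*, vol. 13, 1977.

[3] D. Efimov and J. Schiffer, "On boundedness of solutions of state periodic systems: a multivariable cell structure approach," *IEEE Trans. Automat. Control*, vol. 64, pp. 4094–4104, 2019.

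[4] H. Ouyang, I. R. Petersen and V. Ugrinovskii, "Control of pendulum-like system with multiple nonlinearities," conference paper, 2008.

[5] H. Ouyang, I. R. Petersen and V. Ugrinovskii, "Lagrange stabilization of pendulum-like systems: A pseudo $H_\infty$ control approach," arXiv:1107.5615, 2011.

[6] I. R. Petersen, B. D. O. Anderson and E. A. Jonckheere, "A first principles solution to the non-singular $H^\infty$ control problem," *Int. J. Robust Nonlinear Control*, vol. 1, pp. 171–185, 1991.

[7] J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis, "State-space solutions to standard $H_2$ and $H_\infty$ control problems," *IEEE Trans. Automat. Control*, vol. 34, pp. 831–847, 1989.

[8] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[9] H. L. Trentelman and J. C. Willems, "Dissipative differential systems and the state space $H_\infty$ control problem," *Int. J. Robust Nonlinear Control*, vol. 10, pp. 1039–1057, 2000.

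[10] C. Scherer, P. Gahinet and M. Chilali, "Multiobjective output-feedback control via LMI optimization," *IEEE Trans. Automat. Control*, vol. 42, pp. 896–911, 1997.

[11] F. Forni and R. Sepulchre, "A dissipativity theorem for $p$-dominant systems," arXiv:1709.06155, 2017.

[12] A. Padoan, F. Forni and R. Sepulchre, "The $\mathcal H_{\infty,p}$ norm as the differential $\mathcal L_{2,p}$ gain of a $p$-dominant system," arXiv:1909.12202, 2019.

[13] "Dynamic output-feedback design for generalized Lyapunov inequalities," preprint hal-04738534, 2024.
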